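\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Actuators that Preserve Global Controllability of General Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Zhang showed that a smooth nonlinear system is globally controllable if and only if its extension by an integrator is. This note characterizes the actuators that can replace the integrator. An actuator preserves the global controllability of every plant, under every open connected constraint on the actuator state, if and only if it can move arbitrarily fast inside every open connected set. Here plant and actuator are only required to be continuous, with solutions that are unique in both time directions. For the integrator itself, the equivalence holds for all plants with a given concave modulus of continuity in the state if and only if the modulus satisfies Osgood's condition. We also find a necessary and sufficient condition in the absence of constraints, when the actuator is smooth with a simply connected state space and the plants are smooth and complete.
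\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

Global controllability of a linear system is decided by a rank test. No comparable test is available for a general nonlinear system
\begin{equation}\label{plant}
\dot x=f(x,u),
\end{equation}
so it is useful to know which operations on the system leave this property unchanged. A basic operation is to let the input be produced by a second system
\begin{equation}\label{act}
\dot y=g(y,v).
\end{equation}
We call \eqref{plant} the \emph{plant}, \eqref{act} the \emph{actuator}, and
\begin{equation}\label{casc}
\dot x=f(x,y),\qquad \dot y=g(y,v)
\end{equation}
their \emph{cascade}. (Precise assumptions are given in Section~\ref{Sec2}.)

The closest earlier result is Theorem~1 of Liu and Zhang \cite{LZ}: if $f$ is smooth and the actuator is the integrator $\dot y=v$ on $\R^m$, then \eqref{plant} is globally controllable if and only if \eqref{casc} is. It belongs to the theory of controllability by regular controls. Grasse and Sussmann \cite{GS} proved that a globally controllable system of class $C^1$ in the state remains so when measurable controls are replaced by piecewise constant or smooth ones, and Jouan \cite{Jouan} gave a short proof of the piecewise constant statement for smooth systems. For other actuators, the classical use of large controls (see \cite{AS,Agrachev}) gives information on the closures of reachable sets, and exact controllability is then usually deduced from a Lie algebra rank condition. The corresponding question for stabilization is studied in \cite{CP}.

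The results on exact controllability just mentioned rest on an argument going back to Krener \cite{Krener} and Sussmann \cite{Sus76} (see also \cite{Grasse}). One picks an endpoint map whose differential has the largest possible rank, and shows that the rank is full. This requires differentiable flows. Moreover, approximate controllability cannot be upgraded to exact controllability in general, since the orbits may form a foliation with dense leaves; see Cannarsa and Sigalotti \cite{CS}.

In this note we extend the theorem of \cite{LZ} in three ways.
\begin{itemize}
\item We characterize the actuators that preserve global controllability of all plants under all open connected constraints on $y$ (Theorem~\ref{T1}). Plant and actuator need only be continuous with unique solutions, forward and backward in time. No rank condition or completeness is assumed. To our knowledge, the characterization is new even for smooth systems, and the case of the integrator is new at this regularity.
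\item We show that, among concave moduli of continuity in the state, Osgood's condition is the exact threshold for the integrator theorem (Theorem~\ref{T3}).
\item We solve the problem without constraints for smooth actuators on simply connected manifolds and smooth complete plants (Theorem~\ref{T4}). The condition is weaker than in the constrained case, and simple connectedness cannot be omitted.
\end{itemize}
The proof of Theorem~\ref{T1} replaces the rank of an endpoint map by the cohomological dimension of a reachable set. The underlying topological idea, that a top-dimensional cycle cannot be displaced by a small homotopy, is classical; compare the stable points of Borsuk and Jaworowski \cite{BJ} and the use of homotopies to move local homology classes in \cite{Bryant}. The proof of Theorem~\ref{T4} uses Sussmann's orbit theorem \cite{Sus73} and transverse vector fields of a foliation, as in Molino \cite{Molino}.

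Section~\ref{Sec2} fixes the setting and lists the standard facts that we use. Section~\ref{Sec3} contains the statements and examples, Section~\ref{Sec4} the proofs, and Section~\ref{Sec5} a short conclusion.

\section{Preliminaries and Notations}\label{Sec2}

Manifolds are smooth, connected, Hausdorff, second countable, of positive dimension and without boundary. They carry auxiliary Riemannian metrics. A \emph{domain} is a nonempty connected open set. A set is \emph{locally closed} if it is closed in some open set. If a map $\Phi$ is only partially defined, $\Phi(S)$ denotes the image of the part of $S$ on which it is defined. A continuous vector field $Z$ is \emph{uniquely integrable} if two integral curves that agree at one time agree on their common interval. Its local flow $e^{tZ}$ is then continuous on an open set \cite{Hartman}.

In the actuator \eqref{act}, $y$ lies in an $m$-dimensional manifold $N$ and $v$ lies in a nonempty set $V$. Each $g(\cdot,v)$ is assumed continuous and uniquely integrable. The actuator is \emph{smooth} if each $g(\cdot,v)$ is $C^\infty$. Controls of the actuator and of the cascade are always piecewise constant, with finitely many pieces.

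In the plant \eqref{plant}, $x$ lies in a manifold $M$, the \emph{control set} is a domain $\Omega\subset N$, and $f:M\times\Omega\to TM$ is continuous with $f(x,u)\in T_xM$. A control $u:[0,T]\to\Omega$ is \emph{admissible} if it is measurable and takes values in a compact subset of $\Omega$. The plant is \emph{well posed} if, for each admissible control, two trajectories that agree at one time agree on their common interval. This holds, for instance, if $f$ is locally Lipschitz in $x$, locally uniformly in $u$. The plant is \emph{complete} if every trajectory of an admissible control on $[0,T]$ extends to all of $[0,T]$. The state space of the cascade is $M\times\Omega$, so its trajectories obey the constraint $y(t)\in\Omega$. If the plant is well posed, the vector fields of the cascade are uniquely integrable.

A system is \emph{controllable} if every state can be joined to every other state by a trajectory.

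For admissible controls on $[0,T]$, we write $u_j\to u$ if the $u_j$ converge to $u$ in measure and all take values in one compact subset of $\Omega$. Every admissible control is such a limit of piecewise constant ones. We use the following standard facts.

\medskip\noindent
(F1) \emph{Continuous dependence.} Let the plant be well posed, $u_j\to u$, and let $x(\cdot)$ be a trajectory of $u$ on $[0,T]$. If $t_j\to t_*$ and $x_j\to x(t_*)$, then for large $j$ the trajectory of $u_j$ with value $x_j$ at time $t_j$ exists on $[0,T]$, and these trajectories converge uniformly to $x(\cdot)$. Indeed, they are uniformly Lipschitz while they stay in a compact tube around $x(\cdot)$, and by uniqueness every limit is a piece of $x(\cdot)$. In particular, the flow $P^u_t$ from time $0$ to time $t$ is a homeomorphism between open subsets of $M$.

\medskip\noindent
(F2) \emph{Nagumo's theorem} \cite{Nagumo}, in the following special case. Let $Q$ be locally closed and $Z$ a continuous vector field. Suppose that for every $x\in Q$ there is a curve $c:(-\delta,\delta)\to Q$ with $c(0)=x$ and $\dot c(0)=Z(x)$. Then for every $x\in Q$ there is such a curve which is an integral curve of $Z$.

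\medskip\noindent
(F3) \emph{Cohomology} \cite[Chapter II]{Bredon}. Let $H^k$ and $H^k_c$ denote \v Cech cohomology and its version with compact supports, with rational coefficients. Let $A$ be a locally closed subset of a manifold $X$. Then $H^k_c(A)=0$ for $k>\dim X$. An open subset $O\subset A$ induces an extension map $H^k_c(O)\to H^k_c(A)$, and every class in $H^k_c(A)$ comes from a relatively compact $O$. For open $O,O_1,O_2\subset A$ there are exact sequences
\begin{gather}
H^k_c(A)\to H^k_c(A\setminus O)\to H^{k+1}_c(O),\label{les}\\
H^k_c(O_1)\oplus H^k_c(O_2)\to H^k_c(O_1\cup O_2)\to H^{k+1}_c(O_1\cap O_2).\label{mv}
\end{gather}
For a compact pair $(K,L)$ there is a natural isomorphism $H^k(K,L)\cong H^k_c(K\setminus L)$, and homotopic maps of pairs induce the same homomorphism.

\medskip\noindent
(F4) \emph{Orbit theorem} \cite{Sus73}. The orbits of a family of smooth vector fields are connected immersed submanifolds. Their tangent spaces are spanned by the push-forwards of the fields by finite compositions of their flows, with times of either sign.

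\medskip
Finally, let $\mathcal F$ be a family of uniquely integrable vector fields. A set $S$ is \emph{locally invariant} for $\mathcal F$ if it is locally closed and, for all $p\in S$ and $Z\in\mathcal F$, we have $e^{tZ}(p)\in S$ for all sufficiently small $|t|$. Such a set has the following property.

\medskip\noindent
(I) \emph{If $W$ is open and $S\cap W$ is closed in $W$, then a trajectory that lies in $W$ and meets $S$ is contained in $S$.}

\medskip\noindent
For an integral curve, this holds because the set of times spent in $S$ is open and closed. It extends to piecewise constant controls by concatenation. When $\mathcal F=\{f(\cdot,u):u\in\Omega\}$ for a well-posed plant, it extends to all admissible controls by (F1).

\section{Main Results and Examples}\label{Sec3}

Call the actuator \emph{agile} if for every domain $B\subset N$, every $y\in B$ and every $\epsilon>0$, the points reachable from $y$ in time less than $\epsilon$ by trajectories contained in $B$ are dense in $B$.

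\begin{Theorem}\label{T1}
For an actuator \eqref{act}, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The actuator is agile.
\item[\rm(ii)] For every domain $\Omega\subset N$ and every well-posed plant with control set $\Omega$, the plant is controllable if and only if the cascade on $M\times\Omega$ is controllable.
\item[\rm(iii)] The equivalence in {\rm(ii)} holds for every domain $\Omega\subset N$ and every plant of the form $\dot x=\alpha(u)$ with $M=(0,1)$ and $\alpha\in C^\infty(\Omega)$.
\end{enumerate}
Moreover, every controllable well-posed plant is controllable by piecewise constant controls.
\end{Theorem}

The integrator is agile. Thus Theorem~1 of \cite{LZ} is the special case in which $\Omega=N=\R^m$, $g(y,v)=v$ and $f$ is smooth. The extension of a well-posed plant by an integrator is again a well-posed plant, so chains of integrators are covered too. We also obtain a version with bounded inputs. Unlike \cite[Corollary~2]{LZ}, it does not require $M$ to be compact.

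\begin{Corollary}\label{C2}
Suppose that the actuator is agile, $V$ is a separable metric space, $g$ is jointly continuous, and the plant is well posed and controllable. For every compact $K\subset M\times\Omega$ there are a finite set $V_0\subset V$ and a number $C$ such that any two points of $K$ are joined by a trajectory of the cascade of duration at most $C$, whose control takes values in $V_0$ and switches at most $C$ times.
\end{Corollary}

The uniqueness assumption cannot be removed. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$. A plant \emph{has modulus} $\omega$ if, in charts,
$|f(x,u)-f(x',u)|\le C\omega(|x-x'|)$ with a locally uniform constant $C$.

\begin{Theorem}\label{T3}
If $\int_0^1dr/\omega(r)=\infty$, then a plant with modulus $\omega$ and control set $\R^m$ is controllable if and only if its extension by an integrator is controllable. If $\int_0^1dr/\omega(r)<\infty$, there is a plant on $\R^2$ with modulus $\omega$ and control set $\R^3$ that is controllable by piecewise constant controls but not by continuous controls. Its extension by an integrator is not controllable.
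\end{Theorem}

If only $\Omega=N$ is considered, less than agility is needed. Call the actuator \emph{fast} if, for every continuous $w:N\to(0,\infty)$ and all nonempty open sets $A,B\subset N$,
\begin{equation}\label{fast}
\inf\int_0^Tw(y(t))\,dt=0,
\end{equation}
where the infimum is taken over the actuator trajectories with $y(0)\in A$ and $y(T)\in B$. We refer to the integral as the \emph{cost} of the trajectory.

\begin{Theorem}\label{T4}
Let the actuator be smooth and let $N$ be simply connected. The cascade on $M\times N$ is controllable for every smooth, complete and controllable plant with control set $N$ if and only if the actuator is controllable and fast.
\end{Theorem}

The first two examples give agile actuators with few inputs.

\begin{Example}\label{E1}
Let $g(y,v)=g_0(y)+\sum_{i=1}^kv_ig_i(y)$ with $v\in\R^k$, where $g_0$ is locally Lipschitz and $g_1,\dots,g_k$ are smooth and bracket generating. By Chow's theorem \cite{Chow}, two points of a domain $B$ are joined in $B$ by a trajectory of the system without $g_0$, with some control $v(t)$. Apply the control $\lambda v(\lambda t)$ to the actuator. As $\lambda\to\infty$, the duration tends to zero and the rescaled trajectory converges to the previous one. So the actuator is agile. This applies to
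\[
\dot y_1=v_1,\qquad \dot y_2=v_2,\qquad \dot y_i=y_{i-1}v_1\quad(3\le i\le m).
\]
Hence the controllability of a well-posed plant with control set $\R^m$, $m\ge2$, is equivalent to that of an affine system on $M\times\R^m$ with only two inputs.
\end{Example}

\begin{Example}
The actuator $\dot y=g(v)=(v,v^3,\dots,v^{2m-1})$ on $\R^m$, with $v\in\R$, is agile. Indeed, $g$ is odd, and by Vandermonde's formula $g(\lambda),g(2\lambda),\dots,g(m\lambda)$ is a basis in which a fixed vector has coordinates $O(1/\lambda)$ as $\lambda\to\infty$. So a segment can be traversed in time $O(1/\lambda)$. Cutting it into many pieces keeps the trajectory close to it without changing the total time.
\end{Example}

The next two examples concern Theorem~\ref{T4}.

\begin{Example}
Consider $\dot y_1=y_2+v_1y_1$, $\dot y_2=v_2$ on $\R^2$. By Example~\ref{E1}, this actuator is agile in each of the half-planes $\pm y_1>0$. The line $y_1=0$ is crossed with $v=0$, from left to right at $(0,1)$ and from right to left at $(0,-1)$. A trajectory with $v=(0,1)$ meets this line only at isolated times. It follows that the actuator is controllable and fast. It is not agile, since in the domain $y_2>0$ the line can be crossed in one direction only.
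\end{Example}

\begin{Example}\label{E4}
Consider $\dot y_1=v$, $\dot y_2=1+\sqrt2\,v$ on $N=\R^2/\mathbb Z^2$. Since $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\R$, constant controls join any two points in arbitrarily short time. So the actuator is controllable and fast. The plant $\dot x=1$ on $\R/\mathbb Z$ is smooth, complete and controllable. The cascade is not controllable, because it preserves the class of $y_2-\sqrt2\,y_1-x$ modulo $\mathbb Z+\sqrt2\,\mathbb Z$. Thus Theorem~\ref{T4} fails without simple connectedness.
\end{Example}

\section{The Proofs of Main Results}\label{Sec4}

We start with two lemmas. The first finds, inside a set that is only forward invariant, pieces that are locally invariant in both time directions.

\begin{Lemma}\label{L5}
Let $\mathcal F$ be a family of continuous, uniquely integrable vector fields on a manifold $X$. Let $R\subset X$ be nonempty, with $e^{tZ}(R)\subset R$ for all $t\ge0$ and $Z\in\mathcal F$. Then there is a collection of subsets of $R$, called \emph{plaques} and not all empty, such that
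\begin{enumerate}
\item[\rm(a)] if $S$ is a plaque, $t\ge0$ and $Z\in\mathcal F$, then $e^{tZ}(S)$ is a plaque;
\item[\rm(b)] every plaque is locally invariant.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $d$ be the largest integer such that $H^d_c(A)\neq0$ for some locally closed subset $A$ of $X$ contained in $R$. It exists by (F3), since $H^0_c$ of a point is nonzero. Thus $H^{d+1}_c$ vanishes on all locally closed subsets of $X$ contained in $R$.

Let $A\subset R$ be locally closed in $X$ and let $\mu$ be a linear functional on $H^d_c(A)$. We say that $\mu$ \emph{vanishes on} an open subset $O$ of $A$ if it vanishes on the image of $H^d_c(O)\to H^d_c(A)$. By \eqref{mv}, if $\mu$ vanishes on $O_1$ and $O_2$, then it vanishes on $O_1\cup O_2$. Since every class comes from a relatively compact open set, the same is true for arbitrary unions. Hence there is a closed subset $S$ of $A$, the \emph{support} of $\mu$, such that
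\begin{equation}\label{supp}
\mu\text{ vanishes on }O\iff O\cap S=\emptyset .
\end{equation}
Define the plaques to be the supports of all such pairs $(A,\mu)$. They are locally closed, and a nonzero $\mu$ has nonempty support.

To prove (a), restrict $\mu$ to the open part of $A$ on which $e^{tZ}$ is defined, and transport it by this homeomorphism. The set $e^{tZ}(A)$ is locally closed and contained in $R$, and the transported functional has support $e^{tZ}(S)$.

To prove (b), let $p\in S$ and $Z\in\mathcal F$, and write $\phi_s=e^{sZ}$. Let $O$ be an open neighborhood of $p$ in $A$ whose closure $K$ in $A$ is compact, and put $L=K\setminus O$. Since $L$ is compact and $p\notin L$, there are $\delta>0$ and an open neighborhood $W_0$ of $p$ in $X$ such that, for $0\le s\le\delta$, the map $\phi_s$ is defined on $K$ and $\phi_s(L)\cap W_0=\emptyset$. The set
\[
Y=\bigcup_{0\le s\le\delta}\phi_s(K)
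\]
is compact and contained in $R$.

Let $W\subset W_0$ be open. Then $K\cap\phi_s^{-1}(W)$ is an open subset of $O$. The maps $\phi_s:(K,L)\to(Y,Y\setminus W)$ are homotopic, so the homomorphism $H^d_c(Y\cap W)\to H^d_c(O)$ that they induce does not depend on $s$. It factors as
\[
H^d_c(Y\cap W)\longrightarrow H^d_c(\phi_s(K)\cap W)\cong H^d_c(K\cap\phi_s^{-1}(W))\longrightarrow H^d_c(O),
\]
where the first arrow is restriction and the last is extension. The first arrow is onto by \eqref{les}, because $(Y\cap W)\setminus\phi_s(K)$ is a locally closed set contained in $R$. Therefore the image of the last arrow does not depend on $s$. In particular, $\mu$ vanishes on $K\cap\phi_s^{-1}(W)$ if and only if it vanishes on $K\cap W$. By \eqref{supp}, this says that $W$ meets $\phi_s(S\cap K)$ if and only if it meets $S\cap K$. Both sets are compact and $W\subset W_0$ is arbitrary, so
\[
\phi_s(S\cap K)\cap W_0=S\cap K\cap W_0\qquad(0\le s\le\delta).
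\]
Hence $\phi_s(p)\in S$ and $\phi_{-s}(p)\in S$ for all small $s\ge0$.
\end{proof}

The second lemma turns approximation of a control into exact reachability.

\begin{Lemma}\label{L6}
Let the plant be well posed, let $x(\cdot)$ be a trajectory of an admissible control $u$ on $[0,T]$, and let $u_j\to u$. Suppose that $x(0)\in Q\subset M$ and that all the sets $P^{u_j}_t(Q)$, $0\le t\le T$, are locally invariant for the plant. Then $x(T)\in P^{u_j}_T(Q)$ for large $j$.
\end{Lemma}

\begin{proof}
The case $t=0$ shows that $Q$ is closed in some open set $U$. By (F1), for large $j$ the curve $z(t)=(P^{u_j}_t)^{-1}(x(t))$ is defined and continuous on $[0,T]$ and lies in $U$. Fix such a $j$ and write $P_t=P^{u_j}_t$. The set $J=\{t:z(t)\in Q\}$ is closed and contains $0$.

Let $t_0\in J$ with $t_0<T$. Then $x(t_0)\in P_{t_0}(Q)$. Choose an open set $W$ in which $P_{t_0}(Q)$ is closed. For $t>t_0$ close to $t_0$, the arc $x([t_0,t])$ lies in $W$, so $x(t)\in P_{t_0}(Q)$ by (I). The trajectory $r\mapsto P_r(z(t))$, $r\in[t_0,t]$, ends at $x(t)$, and it also lies in $W$ if $t$ is close enough to $t_0$. Applying (I) again gives $P_{t_0}(z(t))\in P_{t_0}(Q)$, that is, $t\in J$. Hence $J=[0,T]$.
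\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The proof has six steps. In Steps 2--5 the actuator is agile and the plant is well posed.

\textbf{Step 1.} We prove the last assertion of the theorem. Apply Lemma~\ref{L5} to the fields $f(\cdot,u)$ and to the set $R$ of points reachable from a given $x_0$ by piecewise constant controls. Take a point $x$ in a plaque $Q$. Given $x_1\in M$, choose an admissible $u$ steering $x$ to $x_1$, and piecewise constant controls $u_j\to u$. The sets $P^{u_j}_t(Q)$ are plaques. By Lemma~\ref{L6}, $x_1$ belongs to one of them, so $x_1\in R$.

\textbf{Step 2.} Let $S\subset M\times\Omega$ be locally invariant for the cascade. We show that each point of $S$ has a neighborhood $U\times B$, with $U$ open and $B$ a domain, in which $S$ is closed and
\begin{equation}\label{prod}
S\cap(U\times B)=Q\times B\quad\text{for some }Q\subset U.
\end{equation}
Choose $U\times B$ so that $S$ is closed in it and $B$ is relatively compact in $\Omega$. Let $(x,y)\in S\cap(U\times B)$ and $y'\in B$. There are actuator trajectories in $B$ that start at $y$, with durations tending to $0$ and endpoints tending to $y'$. Since $f$ is bounded on the product of a compact neighborhood of $x$ with $\overline B$, the corresponding plant trajectories from $x$ eventually exist and stay in $U$, and their endpoints tend to $x$. By (I) and closedness, $(x,y')\in S$. This proves \eqref{prod}.

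\textbf{Step 3.} We show that any two points $y_0,y_1$ of a domain $B$ are joined in $B$, exactly, in arbitrarily short time. Consider the auxiliary plant $\dot x=1$ on $(-\epsilon,\epsilon)$ with control set $B$. Apply Lemma~\ref{L5} to the negatives of the fields of its cascade, and to the set of points from which $(0,y_1)$ can be reached. Local invariance is symmetric in time, so by Step 2 this set contains $\{-\tau\}\times B_1$ for some $\tau\in[0,\epsilon)$ and some domain $B_1$. Thus every point of $B_1$ is steered to $y_1$ inside $B$ in time $\tau$. By agility, $y_0$ is steered into $B_1$ inside $B$ in time less than $\epsilon$. The total time is less than $2\epsilon$.

As a consequence, for every admissible $u:[0,T]\to\Omega$ and every $y\in\Omega$ there are actuator trajectories $y_j:[0,T]\to\Omega$ such that
\begin{equation}\label{approx}
y_j(0)=y,\qquad y_j\to u .
\end{equation}
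To see this, fix a relatively compact domain $B$ in $\Omega$ containing $y$ and the values of $u$. It suffices to approximate piecewise constant controls with values in $B$ by trajectories in $B$. At the start of an interval on which the control equals $c$, move quickly to $c$ inside $B$. Then repeat, until the interval ends, a loop of positive duration based at $c$ and contained in a small ball. Such a loop is obtained by applying any control for a short time and then returning to $c$ inside the ball.

\textbf{Step 4.} Let $R$ be the reachable set of the cascade from a point $p_0$, and take its plaques from Lemma~\ref{L5}. For a plaque $S$ and $y\in\Omega$, call $S_y=\{x:(x,y)\in S\}$ a \emph{slice}. Slices are locally closed. Let $y(\cdot)$ be an actuator trajectory in $\Omega$ with $y(0)=y$, and let $P_t$ be the plant flow of the control $y(\cdot)$. Let $S^t$ be the image of $S$ at time $t$ under the cascade flow of the control $v$ that generates $y(\cdot)$. Then $S^t$ is a plaque, and
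\begin{equation}\label{slice}
S^t_{y(t)}=P_t(S_y).
\end{equation}

We claim that for every $x\in S_y$ and every $y'\in\Omega$ there are a plaque $S'$ and an open neighborhood $U'$ of $x$ with
\begin{equation}\label{same}
S_y\cap U'=S'_{y'}\cap U'.
\end{equation}
Let $S_y$ be closed in the open set $U$, and let $U'$ be a neighborhood of $x$ with compact closure in $U$. By Step 3, there is an actuator trajectory $y(\cdot)$ from $y$ to $y'$ that stays in a fixed relatively compact domain of $\Omega$ and has an arbitrarily short duration $T$. We take $T$ so small that $P_t^{-1}$ is defined on $U'$ and maps it into $U$, for all $t\in[0,T]$. Fix $x'\in U'$ and put
\[
J=\{t\in[0,T]:P_t^{-1}(x')\in S_y\}=\{t\in[0,T]:(x',y(t))\in S^t\}.
\]
The first description shows that $J$ is closed. Let $t_0\in J$, and let $W$ be a neighborhood of $(x',y(t_0))$ in which $S^{t_0}$ has the form \eqref{prod}. For $t$ near $t_0$, the product form gives $(x',y(t))\in S^{t_0}$. Also, the cascade trajectory $r\mapsto(P_rP_t^{-1}(x'),y(r))$ stays in $W$ for $r$ between $t$ and $t_0$. By (I), its value at $r=t_0$ lies in $S^{t_0}$. By \eqref{slice}, this means that $t\in J$. So $J$ is open as well, and $0\in J$ if and only if $T\in J$. This is \eqref{same} with $S'=S^T$.

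The claim has two consequences. First,
\begin{equation}\label{fibre}
S_y\times\Omega\subset R .
\end{equation}
Second, every slice is locally invariant for the plant. Indeed, with the notation of \eqref{same}, an integral curve of the cascade through $(x,y')$ stays in $S'$ for small positive and negative times. By \eqref{prod} and \eqref{same}, its projection to $M$ stays in $S_y$ for small times. This projection passes through $x$ with velocity $f(x,y')$. As $x\in S_y$ and $y'\in\Omega$ are arbitrary, (F2) and uniqueness give local invariance.

\textbf{Step 5.} We prove that (i) implies (ii). If the cascade is controllable, so is the plant, because actuator trajectories are admissible controls. Conversely, let the plant be controllable. In the setting of Step 4, choose a plaque $S$ and a point $(x,y)\in S$. Given $x_1\in M$, let $u$ steer $x$ to $x_1$, and choose $y_j$ as in \eqref{approx}. By \eqref{slice}, the sets $P^{y_j}_t(S_y)$ are slices, so they are locally invariant for the plant. By Lemma~\ref{L6}, $x_1$ belongs to a slice. By \eqref{fibre}, $\{x_1\}\times\Omega\subset R$. Hence $R=M\times\Omega$ for every $p_0$.

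\textbf{Step 6.} Clearly (ii) implies (iii). Assume (iii). Let $\Omega$ be a domain, $y_0\in\Omega$, $\epsilon>0$, and let $A\subset\Omega$ be a nonempty open set. We must reach $A$ from $y_0$ inside $\Omega$ in time less than $\epsilon$, and we may assume $y_0\notin A$. Choose $\alpha\in C^\infty(\Omega)$ equal to $1/\epsilon$ outside $A$ and negative somewhere in $A$. The plant $\dot x=\alpha(u)$ on $(0,1)$ is controllable, so the cascade has a trajectory from $(1/2,y_0)$ to $(1/4,y_0)$. Along it $x$ must decrease at some time, so $y$ enters $A$. Until then $\dot x=1/\epsilon$ and $x<1$. Hence $y(t)\in A$ for some $t<\epsilon$, which proves (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
By continuous dependence on parameters, the actuator stays agile when $V$ is replaced by a countable dense subset. By Theorem~\ref{T1}, the cascade is controllable with these control values. Fix $p_0\in M\times\Omega$. The state space is then a countable union of compact sets, each reached from $p_0$ by a fixed finite sequence of control values, with durations ranging over a compact set. By Baire's theorem, one of these sets contains a nonempty open set $O$. Every point of $K$ lies in the image of $O$ under the flow of some control. These images are open, so finitely many of them cover $K$. This gives the required bounds for trajectories from $p_0$ to $K$. The same argument for the time-reversed cascade gives them for trajectories from $K$ to $p_0$.
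\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If the integral diverges, the plant is well posed by Osgood's uniqueness theorem \cite{Hartman}, and Theorem~\ref{T1} applies.

Suppose that it converges. Put $\psi(s)=0$ for $s\le0$, and define $\psi(s)$ for $s>0$ by $\int_0^{\psi(s)}dr/\omega(r)=s$. Then $\psi\in C^1(\R)$ and $\psi'=\omega\circ\psi$. Let
\[
b(s,z)=\omega\bigl(\max\{0,\ \psi(s)-2|z-\psi(s)|\}\bigr).
\]
This function satisfies $b(s,\psi(s))=\psi'(s)$. It vanishes for $z\le0$, and also near every point $(s,0)$ with $s\ne0$. Take a smooth $\gamma\ge0$ supported in $[-1/2,1/2]$ with $\gamma(0)=1$, and consider the plant
\begin{align*}
\dot s&=1+u_1z,\\
\dot z&=u_2z+\gamma(u_3-1)\,b(s,z)+\gamma(u_3+1)\,b(-s,-z)-\gamma(u_3)\,\omega(|z|).
\end{align*}
It has modulus $\omega$, because $\omega$ is concave and is composed only with locally Lipschitz functions.

Any two points of the same half-plane $z>0$ or $z<0$ are joined in time $1$ by a constant control with $u_3=2$: choose $u_2$ to adjust $z$, and then $u_1$ to adjust $s$. With $u=0$, the trajectory $(s_0+t,\psi(-t)-\psi(t))$ goes from the upper to the lower half-plane through an arbitrary point $(s_0,0)$. The trajectory $(t,\psi(t)-\psi(-t))$ goes from the lower to the upper half-plane, with $u=(0,0,-1)$ for $t<0$ and $u=(0,0,1)$ for $t>0$. So the plant is controllable by piecewise constant controls.

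Suppose that a trajectory with a continuous control has $z(0)<0<z(T)$. Let $t_1$ be the left endpoint of a maximal interval on which $z>0$. If $s(t_1)\ne0$ or $u_3(t_1)<1/2$, then $\dot z\le u_2z$ just after $t_1$, which is incompatible with $z(t_1)=0$. Hence
\[
s(t_1)=0,\qquad u_3(t_1)\ge1/2 .
\]
In the same way, at the right endpoint $t_0$ of a maximal interval on which $z<0$,
\[
s(t_0)=0,\qquad u_3(t_0)\le-1/2 .
\]
The trajectory is $C^1$ and $\dot s=1$ at the origin, so it visits the origin finitely many times. Thus there are finitely many intervals of each kind, and we can choose $t_0\le t_1$ as above with $z=0$ on $[t_0,t_1]$. On this interval $\dot s=1$, so $t_0=t_1$. This contradicts the two inequalities for $u_3$. Finally, an integrator produces only continuous controls, so the extension is not controllable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We begin with necessity. The actuator must be controllable, since it is a projection of the cascade with any plant $\dot x=\alpha(u)$ on $\R$ for which $\alpha$ is smooth and changes sign. Suppose that \eqref{fast} fails for some $w,A,B$. Then $A$ and $B$ are disjoint. After increasing $w$, we may assume that it is smooth and that the infimum exceeds $2$. Choose points $a\in A$ and $b\in B$, with compact neighborhoods $A'\subset A$ and $B'\subset B$. Put
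\[
E_A=(-\infty,1]\times A',\qquad E_B=[-1,\infty)\times B'.
\]
Let $\chi:\R\times N\to[0,1]$ be smooth, supported in $E_A\cup E_B$, and equal to $1$ on $(-\infty,0]\times\{a\}$ and on $[0,\infty)\times\{b\}$. The plant
\[
\dot x=w(u)\,(2\chi(x,u)-1),\qquad x\in\R,
\]
is smooth and complete. It is controllable: it moves to the right with the controls $a$ and $b$, and to the left with a control outside $A'\cup B'$, which exists because $N$ is connected.

A cascade trajectory from $x=-2$ to $x=2$ must meet $E_A$ before it first reaches $x=-1$, and $E_B$ after it last leaves $x=1$. So there is an interval $[t_0,t_1]$ on which it starts in $E_A$, ends in $E_B$, and avoids both sets in between. There $\dot x=-w(y)$, and therefore $\int_{t_0}^{t_1}w(y)\,dt=x(t_0)-x(t_1)\le2$. This is impossible, so the cascade is not controllable.

For sufficiency, let the actuator be controllable and fast, and let the plant be smooth, complete and controllable. Write $X=M\times N$, and let $\pi:X\to N$ be the projection. We proceed in five steps.

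\textbf{Step 1.} We show that all reachable sets of the cascade are dense. Let $U\subset M$ and $A,B\subset N$ be nonempty open sets. Let $C\subset M$ be compact, and let $u$ be a piecewise constant control with $P^u_T(C)\subset U$. We first construct a nonempty open set $A'\subset A$ and a control $v$ that steers $C\times A'$ into $U\times B$.

Let $C'$ be a compact neighborhood of the union of the trajectories of $u$ that start in $C$. Measure cost with $w(y)=1+\max_{x\in C'}|f(x,y)|$. We use two kinds of motion of the actuator. A \emph{transfer} steers a nonempty open subset of a given open set into another given open set, with a single control and at arbitrarily small cost. Transfers exist by \eqref{fast} and continuous dependence. Next, let $c$ be a value that $u$ holds for a time $\tau$, and let $G$ be a small neighborhood of $c$. There are an integer $k$ and a neighborhood $G'$ of $c$ such that a fixed constant control keeps all points of $G'$ in $G$ for the time $\tau/k$. We call this a \emph{dwell}.

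Start from $A$. For each piece of $u$ in turn, alternate $k$ transfers to $G'$ with $k$ dwells, and finish with a transfer to $B$. Flows are open maps, so this can be done by shrinking the initial open set finitely many times. The number of transfers is fixed once the sets $G,G'$ are chosen, so their total cost can be made arbitrarily small. Let $F(t,x)$ be $f(x,c)$ during the dwells that belong to $c$, and $0$ during the transfers. The flow of $F$ at the final time is $P^u_T$. The time integral of its Lipschitz constant on $C'$ is bounded independently of the construction, and
$\int\max_{x\in C'}|f(x,y(t))-F(t,x)|\,dt$
can be made arbitrarily small, uniformly in the initial point. Gronwall's inequality gives the required $A'$ and $v$.

Now fix $p_0\in X$ and a nonempty open set $U\times B$. The actuator is controllable and the plant is complete, so for each $y\in N$ there is a point $\sigma(y)\in M$ such that $(\sigma(y),y)$ is reachable from $p_0$. Cover $M$ by countably many compact sets $C_i$, each steered into $U$ by one piecewise constant control. By Baire's theorem, some $\sigma^{-1}(C_i)$ is dense in a nonempty open set $A$. It meets the set $A'$ constructed for $C=C_i$, so $U\times B$ can be reached from $p_0$. The hypotheses are invariant under time reversal, so backward reachable sets are dense too.

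\textbf{Step 2.} Let $D_p$ be the tangent space at $p$ of the orbit of the cascade through $p$. Its dimension is lower semicontinuous by (F4), and it is constant on orbits, which are dense. Hence $D$ is an involutive subbundle of $TX$, invariant under the flows (compare \cite[Lemma~4]{CS}). We show that it suffices to prove $D=TX$, by a variant of the argument in \cite[Lemma~1]{Jouan}.

Let $E_p$ be the span of the vectors $(d\Phi_p)^{-1}Z(\Phi(p))$, where $Z$ is a field of the cascade and $\Phi$ is a composition of its flows with nonnegative times. Then $d\Phi_p(E_p)\supset E_{\Phi(p)}$, so $\dim E$ does not increase along trajectories. It is also lower semicontinuous, so every reachable set meets the open set where it is maximal. Hence $\dim E$ is constant and the inclusion is an equality. Thus $E$ is invariant under the flows in both directions, and $E\supset D$ by (F4).

Suppose that $D=TX$, and fix $p\in X$. Among all maps $(t_1,\dots,t_l)\mapsto e^{t_lZ_l}\circ\dots\circ e^{t_1Z_1}(p)$ with $t_i>0$, choose a map and a parameter at which the rank is largest. Let $q$ be the value and $I\subset T_qX$ the image of the differential. Composing with $e^{sZ}\circ\Phi$, with $s$ as a new parameter, cannot raise the rank. So $Z(\Phi(q))\in d\Phi_q(I)$ for all $Z$ and $\Phi$ as above, and $I\supset E_q=T_qX$. Hence the reachable set from $p$ has an interior point. It meets every backward reachable set by Step 1, so the cascade is controllable.

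\textbf{Step 3.} Fix $y\in N$. The actuator has a single orbit. By (F4), there is a smooth family $\phi_s$ of compositions of its flows, for $s$ near $0\in\R^m$, such that $\phi_0$ is the identity near $y$ and $s\mapsto\phi_s(y)$ is a local diffeomorphism. One takes a product of $m$ conjugated flows whose generators are independent at $y$. By completeness, the same compositions $\hat\phi_s$ of the flows of the cascade map $M\times\{y\}$ diffeomorphically onto $M\times\{\phi_s(y)\}$. Thus $(s,x)\mapsto\hat\phi_s(x,y)$ is a local trivialization of $\pi$ in which each slice $\{x=\mathrm{const}\}$ lies in an orbit.

It follows that $d\pi$ maps $D$ onto $TN$, so $D^0=D\cap\ker d\pi$ is an involutive subbundle. It also follows that the restriction of $\pi$ to any orbit is a locally trivial bundle over $N$. The orbit is dense in $X$, so the trivialization shows that each of its fibers is dense in the corresponding $M\times\{y\}$. The orbit is connected and $N$ is simply connected, so these fibers are connected. Therefore every leaf of $D^0$ is dense in the fiber of $\pi$ that contains it.

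\textbf{Step 4.} We show that $D^0_{(x,y)}\subset T_xM$ does not depend on $y$. Fix $x\in M$ and $y,y'\in N$. Let $w$ be $1$ plus the $C^1$ norm of $f$, as a function of the state, on a compact coordinate ball around $x$. By \eqref{fast}, there are actuator trajectories from points $y_j\to y$ to points $y_j'\to y'$ whose costs tend to $0$. The corresponding plant flows $P_j$ satisfy $P_j(x)\to x$ and $(dP_j)_x\to\mathrm{Id}$. The flows of the cascade preserve $D$ and $\ker d\pi$, so
\[
(dP_j)_x\,D^0_{(x,y_j)}=D^0_{(P_j(x),y_j')}.
\]
In the limit, $D^0_{(x,y)}=D^0_{(x,y')}$. Thus $D^0$ is the tangent bundle of one foliation $\mathcal L$ of $M$, all of whose leaves are dense.

\textbf{Step 5.} Let $\mathfrak l$ be the Lie algebra of transverse fields of $\mathcal L$ \cite{Molino}. Its elements are the vector fields $\xi$ on $M$ such that $[\xi,\zeta]$ is tangent to $\mathcal L$ whenever $\zeta$ is, modulo the fields tangent to $\mathcal L$. In a foliation chart, the transverse components of such a field are constant along the leaves. So if an element of $\mathfrak l$ vanishes at one point, it vanishes on a dense leaf, and hence everywhere. Thus evaluation at a point embeds $\mathfrak l$ in $T_xM/T_x\mathcal L$, and $\mathfrak l$ is finite dimensional.

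Every vector field $\eta$ on $N$ lifts to a section $\xi(x,y)+\eta(y)$ of $D$, with $\xi$ tangent to $M$ and unique modulo $T\mathcal L$. If $\zeta$ is a field on $M$ tangent to $\mathcal L$, then $[\xi+\eta,\zeta]=[\xi(\cdot,y),\zeta]$ is a section of $D\cap\ker d\pi=T\mathcal L$. Hence $\xi(\cdot,y)$ defines an element $\theta(\eta(y))$ of $\mathfrak l$, and $\theta$ is a smooth $\mathfrak l$-valued one-form on $N$. The bracket of two lifts is again a section of $D$, which gives
\[
\theta([\eta_1,\eta_2])=[\theta(\eta_1),\theta(\eta_2)]+\eta_1\,\theta(\eta_2)-\eta_2\,\theta(\eta_1).
\]
This is the Maurer--Cartan equation $d\theta+\frac12[\theta,\theta]=0$. Let $H$ be a connected Lie group with Lie algebra $\mathfrak l$. Since $N$ is simply connected, there is a smooth map $\Psi:N\to H$ that pulls the left Maurer--Cartan form back to $\theta$ \cite[Chapter~3]{Sharpe}.

The fields of the cascade are sections of $D$. Therefore $\theta(g(y,v))$ is the class $\beta(y)\in\mathfrak l$ of $f(\cdot,y)$, which does not depend on $v$. For a left-invariant metric on $H$, every actuator trajectory thus satisfies
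\[
\operatorname{dist}\bigl(\Psi(y(0)),\Psi(y(T))\bigr)\le\int_0^T|\beta(y(t))|\,dt .
\]
By \eqref{fast} with $w=1+|\beta|$, the map $\Psi$ is constant. Hence $\theta=0$ and $\beta=0$, so every $f(\cdot,y)$ is tangent to $\mathcal L$. The plant is controllable, so $\mathcal L$ has a single leaf. Thus $D^0=TM$ and $D=TX$, and Step 2 completes the proof.
\end{proof}

\begin{Remark}
The argument of \cite{LZ} starts from a family of plant trajectories whose endpoints fill an open set, and needs this property to survive when switches are replaced by fast ramps. The proof of Theorem~\ref{T1} needs no such stability. The plaques are built inside the reachable set of the cascade itself, and Lemma~\ref{L6} shows that an approximating control carries a suitable point of a slice exactly to the target.
\end{Remark}

\begin{Remark}
The obstruction in Example~\ref{E4} is the closed, non-exact form $dy_2-\sqrt2\,dy_1$, whose value on $g(y,v)$ does not depend on $v$. Step 5 of the last proof excludes obstructions of this kind, including noncommutative ones. The fundamental group plays a related role in the work of Sussmann and Jurdjevic on accessibility in a fixed time \cite{SJ}.
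\end{Remark}

\section{Conclusion}\label{Sec5}

For continuous systems with unique solutions, the actuators that preserve the global controllability of all plants under all open connected constraints are exactly the agile ones. For the integrator, Osgood's condition is the sharp requirement on a concave modulus of continuity of the plant. Without constraints, a smooth actuator on a simply connected manifold preserves the controllability of all smooth complete plants exactly when it is controllable and fast. We have not characterized the unconstrained case for incomplete or nonsmooth plants, or for actuators whose state space is not simply connected.

\end{document}
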